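# DETERMINISTIC PARSE CHARTS: STRUCTURE, STORAGE, AND READOUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A parse chart has quadratically many entries, although $n$ input symbols determine all of them. We ask which matrices arise as charts of deterministic context-free languages, and what it costs to keep such a chart available to attention. On the structural side, we show that after the columns are spread over $\mathcal O(n)$ positions, any $m$ consecutive positions contain at most $2m$ distinct rows. Conversely, every matrix with this property occurs in a chart of one fixed deterministic language, at polylogarithmic cost in length. On the storage side, for every fixed $k$, any span can be classified by $k$ nearest-key attention reads from $\mathcal O(n^{1+1/k})$ records of $\mathcal O(\log n)$ bits. The exponent $1+1/k$ is unconditionally optimal for every $k$. When a span must be classified from its two boundary states alone, the optimal width is $\widetilde\Theta(\sqrt n)$. We also obtain matching bounds for direct attention masks with logarithmically many heads, and for single bilinear scores on one-counter languages.

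## 1 INTRODUCTION

Looped transformers can recognize context-free languages by assigning chart items to padding tokens (Jerad et al., 2026). *Exact Parsing with Looped Transformers* (Anonymous, 2026) reduces the required padding, and its Appendix C examines the chart itself. Storing the chart explicitly takes quadratic space. That appendix therefore considers encoding it in the attention scores between span boundaries, and exhibits an unambiguous grammar for which a constant number of constant-dimensional heads cannot do so.

This leaves a wide gap between a representation that is too small and one that lists every entry. We study the gap for deterministic context-free languages (DCFLs), the class underlying LR parsing. Determinism makes one row of the chart easy to compute. Different rows, however, are different runs of a pushdown automaton, and their stacks need not align.

> **RQ1** *Which Boolean matrices are charts of deterministic context-free languages?*

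We give a characterization up to a factor $\mathcal O(\log^2 n)$ in input length. On average, a window of $m$ span ends distinguishes only $\mathcal O(m)$ kinds of span start. This is the only constraint: one fixed two-state automaton realizes every matrix that obeys it (Section 3.1).

> **RQ2** *How much storage does a deterministic chart need for a given number of attention reads? How wide must boundary states be if no further reads are allowed?*

One read needs essentially the whole chart. Two reads need about $n^{3/2}$ records, three need about $n^{4/3}$, and $k$ need about $n^{1+1/k}$ (Section 3.2). Boundary states need about $\sqrt n$ bits (Section 4). Table 1 collects the bounds. To our knowledge, they are the first matching upper and lower bounds for representing the charts of arbitrary DCFLs.

**Implications.** A model that retains a deterministic chart need not reserve a token per item, and a second read already saves a factor $\sqrt n$. A span classifier that sees only two boundary states needs polynomial width even for a one-counter language, however powerful its encoder is.

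Table 1: **Worst-case cost of representing a chart.** Each upper bound holds for the whole class. Each lower bound is unconditional and holds for one fixed member.

| Class | Readout | Resource | Upper bound | Lower bound |
|---|---|---|---|---|
| DCFL | $k$ reads (Thm. 3.2) | Records | $\mathcal O(n^{1+1/k})$ | $n^{1+1/k-o(1)}$ |
| DCFL | Two boundary states (Thm. 4.1) | Bits per state | $\mathcal O(\sqrt{n\log n})$ | $\Omega(\sqrt n)$ |
| DCFL | $K$ masks, $\sqrt n\le 2^K\le n$ (Thm. 4.2) | Head dimension | $\mathcal O(n/2^K)$ | $\Omega(n/(2^K\log^2 n))$ |
| One-counter | One score (Thm. 4.3) | Dimension | $\mathcal O(\sqrt n)$ | $\Omega(\sqrt n)$ |

## 2 BACKGROUND AND COMPUTATIONAL MODEL

### 2.1 Languages and charts

For a language $L$ and a word $w=w_0\cdots w_{n-1}$, the *chart* is the matrix
$$C_w[i,j]=\mathbf 1[\,i\le j\text{ and }w_i\cdots w_{j-1}\in L\,],\qquad 0\le i,j\le n.$$
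Rows are *starts* and columns are *ends*. A grammar's chart consists of one such matrix per nonterminal.

A DCFL is a language accepted by a deterministic pushdown automaton (DPDA). We write stacks top first. An automaton is *real-time* if it has no $\varepsilon$-moves. By a *one-counter language* we mean one accepted by a deterministic real-time automaton with one nonnegative counter. The counter starts at zero, can be tested for zero, and changes by at most one per symbol.

Constants may depend on the language, and logarithms are binary. As in Appendix C of Anonymous (2026), a representation may depend arbitrarily on the whole input. Those that we construct are computable in polynomial time.

### 2.2 Attention reads

A *memory* is a set of records, each with a distinct $b$-bit integer key and a $b$-bit payload. A *read* at an integer $x$ returns the record whose key $\kappa$ is nearest to $x$, with ties resolved toward the smaller key. This is hard attention with the two-dimensional score $2x\kappa-\kappa^2$. It includes retrieval by exact address and detection of missing addresses.

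A *$k$-read representation* assigns a memory to every word of length $n$. A deterministic reader, depending only on $L$ and $n$, receives $(i,j)$, makes at most $k$ adaptive reads at $b$-bit integers, and outputs $C_w[i,j]$.

### 2.3 Boundary readouts

We consider three ways to obtain $C_w[i,j]$, for $i\le j$, from the two boundaries alone.

**Boundary states.** Position $i$ holds a bit string $\lambda_i$. An arbitrary decoder, fixed for $L$ and $n$, maps $(i,j,\lambda_i,\lambda_j)$ to the chart entry.

**Direct masks.** Each of $K$ heads has queries $q_j$ and keys $k_i$ in $\mathbb R^d$. It reports whether $i$ maximizes $\langle q_j,k_{i'}\rangle$ over $i'\le j$. A Boolean function, which may depend on $w$ and $j$, combines the $K$ bits. This is the interface of Proposition C.2 of Anonymous (2026), with ends acting as queries, as they do under causal attention.

**Single scores.** Vectors in $\mathbb R^d$ satisfy $\langle q_j,k_i\rangle>0$ exactly when $C_w[i,j]=1$. Precision is unrestricted.

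## 3 STRUCTURE AND STORAGE OF DETERMINISTIC CHARTS

### 3.1 Characterization by narrow windows

Call a Boolean matrix **$N$-narrow** if it has at most $N$ rows and its columns have strictly increasing positions $p(j)\in\{0,\dots,N-1\}$ with the following property:

> For every interval $I$ of $m\ge1$ integers, the submatrix on the columns $\{j:p(j)\in I\}$ has at most $2m$ distinct rows.

We call this set of columns a *window of size $m$*. Its *classes* are the groups of rows that agree on it.

**Theorem 3.1 (Characterization of deterministic charts).**

(i) *For every DCFL there is a constant $c$ such that each of its charts on a length-$n$ word is $c(n+1)$-narrow.*

(ii) *There is a language $L_\star$, accepted by a two-state real-time DPDA, such that every $N$-narrow matrix, $N\ge2$, is a submatrix of the chart of $L_\star$ on a word of length $\mathcal O(N\log^2N)$.*

**A potential for all runs at once.** Start a run at every position, and store the current stacks in one trie per control state, rooted at the stack tops. Each symbol creates only constantly many trie nodes, however many runs are pushing. Nodes disappear when they are inspected or when tries merge. Within a window, a run is determined by the deepest old node it inspects. Distinguishing many runs therefore destroys many nodes, and only $\mathcal O(n)$ nodes are ever created (Section A.1).

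**A table interpreter.** For the converse, the input spells out a decision tree. Each run follows the branch named by its own stack and skips the others. One pass over the tree thus applies an arbitrary table to all runs. We use these tables to translate class names from each dyadic window to its two halves (Sections A.2 and A.3).

**The role of determinism.** Part (i) fails for the unambiguous language used by Anonymous (2026), which consists of the odd-length binary words with center $1$. Take a de Bruijn word of length $n=2^h+h-1$, whose length-$h$ factors are distinct. On $2h$ consecutive ends beginning at an odd $s\ge n/2$, every even start $i<s$ displays a different factor. There are $\Omega(n/\log n)$ disjoint blocks of this kind, each with at least $n/4$ classes. This chart is therefore $N$-narrow only for $N=\Omega(n^2/\log n)$.

### 3.2 Span queries by nested class tables

**Theorem 3.2 (Storage for $k$ reads).** *Fix $k\ge1$.*

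(i) *Every DCFL has a $k$-read representation with $\mathcal O(n^{1+1/k})$ records and $b=\mathcal O(\log n)$.*

(ii) *Every $k$-read representation of $L_\star$ with $b\le(\log n)^{\mathcal O(1)}$ uses, on some word of length $n$, at least*
$$n^{1+1/k}\,2^{-\mathcal O(\sqrt{\log n\log\log n})}$$
*records.*

**Nested windows.** Split the ends into $B\approx n^{1/k}$ windows, and repeat to depth $k$. Each read converts the start's class in one window into its class in the next smaller window containing the end. At each level the number of windows grows by a factor $B$ and the bound on their classes shrinks by the same factor. Every level therefore costs $\mathcal O(nB)$ records (Section B.1). With $B=2$, the construction uses $\mathcal O(n\log n)$ records and $\mathcal O(\log n)$ reads.

**A matching exponent.** The chart of $L_\star$ can list the parities of all source–sink paths in a butterfly network with arbitrary edge labels. Following Pătraşcu (2011), we ask a full system of vertex-disjoint paths at once. If the memory is too small, one small set of records answers many such systems. Those records then determine more independent parities than they have bits (Section B.2).

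## 4 READING A CHART FROM ITS BOUNDARIES

The three lower bounds in this section hold for a single one-counter language $L_1$. Its charts contain every $R\times T$ Boolean matrix at input length $(R+1)(T+1)$ (Lemma C.1).

### 4.1 Arbitrary decoders

**Theorem 4.1 (Boundary width).** *Every DCFL admits boundary states of $\mathcal O(\sqrt{n\log n})$ bits. The language $L_1$ requires $\Omega(\sqrt n)$ bits.*

The start stores its class in every window of a partition. The end stores its window and the set of classes that it accepts. The decoder performs two indexing operations (Section C.2).

### 4.2 Direct attention masks

**Theorem 4.2 (Heads and dimension).** *For every $K\ge1$, every DCFL has direct masks with $K$ heads of dimension $\mathcal O(1+n/2^K)$. If $\sqrt n\le2^K\le n$, then $L_1$ requires*
$$d+1=\Omega\!\left(\frac{n}{2^K\log^2n}\right).$$

Each head exposes one bit of the class name, using only $0/1$ coordinates (Section C.3). In particular, about $\frac12\log n$ heads of dimension $\mathcal O(\sqrt n)$ suffice. In the stated range, every further head halves the necessary dimension, up to logarithmic factors. With fewer heads, the lower bound $\widetilde\Omega(\sqrt n)$ persists.

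### 4.3 Single bilinear scores

**Theorem 4.3 (One score for one counter).** *The charts of every one-counter language have single scores of dimension $\mathcal O(\sqrt n)$. The language $L_1$ requires dimension $\Omega(\sqrt n)$.*

Runs with large counters behave like finite automata throughout a window of $\sqrt n$ ends. Runs with small counters occupy only $\mathcal O(\sqrt n)$ configurations, and these form intervals in one common ordering of the starts. A low-rank table handles the first kind, and a low-degree polynomial handles the second (Section C.4).

## 5 RELATED WORK

**Transformers and chart representations.** The closest work is Appendix C of Anonymous (2026). For the center language, it proves dimension $\Omega(\sqrt n)$ for one direct mask and excludes constantly many masks of constant dimension. It gives no matching upper bounds and does not treat deterministic charts there. Classifying spans from boundary states is standard in neural parsing (Stern et al., 2017). Liu et al. (2023) obtain low-dimensional order representations for individual trees and forests, whereas a chart records every derivable span.

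**Deterministic parsing from every start.** Nederhof & Bertsch (1996) recognize suffixes of DCFL words in linear time by sharing stack computations. Our potential argument is in the same spirit, but bounds the number of distinguishable runs in every window. Ganardi et al. (2022) encode matrix–vector products in a fixed real-time DCFL to obtain a conditional lower bound for sliding windows. Our matrix gadgets are related to that encoding. Our bounds concern static storage and need no hypothesis.

**Data structures and labels.** Nested tables of large fan-out are familiar from range searching (Bentley & Maurer, 1980). Butterfly instances and simultaneous disjoint-path queries are due to Pătraşcu (2011), whose bounds have the form $n^{1+\Omega(1/k)}$. We keep the constant in the exponent and realize the instance in a fixed DCFL. The lower bounds in Section 4 use standard counting tools (Alon et al., 1985; Rónyai et al., 2001). For the center language, boundary width is a version of the generalized addressing problem of Babai et al. (2003).

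## 6 CONCLUSION

Deterministic charts are characterized, up to polylogarithmic overhead, by the number of rows that each window distinguishes. This property determines the storage exponent for every constant number of reads, and the width of boundary states up to a factor $\sqrt{\log n}$.

The results concern retaining a chart and do not reduce the padding needed to compute it. The read lower bound covers nearest-key retrieval and does not extend to arbitrary attention heads. The optimal single-score dimension for general DCFLs remains open.

## REPRODUCIBILITY STATEMENT

The work is theoretical. Sections A–C contain all proofs and state the three external results that they use.

## A CHARACTERIZATION: DETAILS AND PROOFS

### A.1 Deterministic charts are narrow

**Normal form.** Every DPDA is equivalent to one whose $\varepsilon$-moves all pop the top symbol (Autebert et al., 1997, Proposition 5.4). Apply this to $L$ followed by an endmarker. Add a bottom symbol that is never removed and a rejecting sink for missing moves.

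A *step* on a letter $a$ performs the pending $\varepsilon$-pops and then consumes $a$. It has the form
$$(q,\alpha\beta)\longmapsto(q',\alpha'\beta).\tag{1}$$
Here $\alpha$ is the nonempty prefix of cells that are popped or replaced, which we call *touched*. The pair $(q',\alpha')$ depends only on $(q,\alpha,a)$. For fixed $(q,a)$, no possible $\alpha$ is a proper prefix of another. Choose a constant $\rho$ bounding $|\alpha'|$ and the length of the initial stack.

From any configuration, the response to the endmarker consists of pops, one consuming move, and further pops. For each state, the stacks that lead to acceptance therefore form a regular language. Take a morphism to a finite monoid recognizing all these languages, and annotate each stack cell with the image of the word below it. Moves can maintain the annotations. Membership in $L$ of the input read so far now depends only on the state and the top cell, and (1) still holds.

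*Proof of Theorem 3.1(i).* Let run $i$ start in the initial configuration at time $i$. Step $j$ consumes $w_j$.

*(i) Trie nodes.* Let $F_j$ be the set of pairs $(q,\delta)$ such that, at time $j$, some run $i\le j$ is in state $q$ and has the nonempty word $\delta$ as a prefix of its stack. Let $c_0$ be the number of possible pairs with $1\le|\delta|\le\rho$.

Define a partial map $\varphi_j:F_j\to F_{j+1}$. If $\delta=\alpha\beta$, where $\alpha$ is a touched prefix for $(q,w_j)$ and $\beta$ is nonempty, put $\varphi_j(q,\delta)=(q',\alpha'\beta)$ as in (1). Otherwise leave it undefined. Prefix-freeness makes this well defined. Along any run, these maps follow the last cell of $\delta$ until that cell is touched.

Every node of $F_{j+1}$ longer than $\rho$ belongs to a run $i\le j$ and extends that run's $\alpha'$. It therefore lies in the image of $\varphi_j$. Hence the image misses at most $c_0$ nodes.

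*(ii) The potential.* For $s<t$, induction shows that the image of $\varphi_{t-1}\circ\cdots\circ\varphi_s$ misses at most $c_0(t-s)$ nodes of $F_t$. Let $\Delta_{s,t}\subseteq F_s$ be the set on which this composition is undefined. Its domain is at least as large as its image, so
$$|\Delta_{s,t}|\le|F_s|-|F_t|+c_0(t-s).\tag{2}$$
Put
$$p(j)=(c_0+1)j+|F_0|-|F_j|,\qquad N=(c_0+1)(n+1).$$
Since $|F_{j+1}|\le|F_j|+c_0$ and $|F_0|\le c_0$, the map $p$ is strictly increasing, with $p(0)=0$ and $p(n)<N$.

*(iii) Counting rows.* Consider the ends $s,\dots,t-1$. For a start $i\le s$, let $q_i$ be its state at time $s$. Let $\delta_i$ be the part of its time-$s$ stack touched during steps $s,\dots,t-1$. This is a nonempty prefix, and $(q_i,\delta_i)\in\Delta_{s,t}$.

Two runs with the same pair perform identical steps. Every step touches the current top cell, so they have the same state and top at each of the times $s,\dots,t-1$. Their rows thus agree on these ends.

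The starts $s<i<t$ contribute at most $t-s-1$ further rows, and the starts $i\ge t$ contribute the zero row. By (2), the number of distinct rows is at most
$$|\Delta_{s,t}|+(t-s)\le p(t)-p(s).$$

Now take a nonempty window of size $m$, with first end $s$ and last end $t$. If $s=t$, it has at most two classes. Otherwise $p(t)-p(s)<m$, and adding column $t$ at most doubles the count. In both cases there are at most $2m$ classes. □

### A.2 The table interpreter

The automaton for $L_\star$ has a state $\sigma\in\{0,1\}$ and stack symbols $0,1,\bot,\circ,\bullet$. It starts in $(0,\bot)$ and accepts when $\sigma=1$. A dash below means no change.

| Letter | Top is $0$, $1$, or $\bot$ | Top is $\circ$ | Top is $\bullet$ |
|---|---|---|---|
| `[` | pop a $0$; replace a $1$ by $\circ$; keep $\bot$ | push $\bullet$ | push $\bullet$ |
| `;` | push $0$, then $\circ$ | pop | – |
| `]` | push $1$ | pop | pop |
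| `t` | flip $\sigma$ | – | – |
| `0`, `1` | push that bit | – | – |
| `p` | pop, unless the top is $\bot$ | – | – |
| `e` | – | – | – |

*Programs* are built from `t`, `0`, `1`, `p`, `e` by concatenation and the constructor $[P_0;P_1]$. A *data stack* is a word in $\{0,1\}^*\bot$.

For programs $P_x$ indexed by $x\in\{0,1\}^m$, let $\mathrm{Switch}(P)$ be the complete depth-$m$ tree of constructors with $P_x$ at leaf $x$. Its length is $3(2^m-1)+\sum_x|P_x|$.

**Lemma A.1 (Branch selection).** *Suppose $P_x$ takes $(\sigma,\beta)$ to $(\sigma',\beta')$, where $\beta,\beta'$ are data stacks. Then $\mathrm{Switch}(P)$ takes $(\sigma,x\beta)$ to $(\sigma',x\beta')$, and it enters leaf $x$ in configuration $(\sigma,\beta)$.*

*Proof.* By structural induction, a program started with top $\circ$ or $\bullet$ has no net effect. Indeed, `[` pushes $\bullet$, the subprograms and `;` change nothing, and `]` removes that $\bullet$.

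Now let $m=1$. On the five parts of $[P_0;P_1]$, the stack evolves in one of two ways:
$$0\beta\to\beta\to\beta'\to\circ0\beta'\to\circ0\beta'\to0\beta',$$
$$1\beta\to\circ\beta\to\circ\beta\to\beta\to\beta'\to1\beta'.$$
Only the selected subprogram affects the state. Induction on $m$ completes the proof. □

We use three instances.

**Flipping.** For $f:\{0,1\}^m\to\{0,1\}$, the program $\mathrm{Flip}(f)$ has `t` at leaf $x$ if $f(x)=1$, and `e` otherwise. It adds $f(x)$ to $\sigma$ modulo two, where $x$ is the top $m$ bits, and it preserves the stack. Its length is $4\cdot2^m-3$ for every $f$.

**Loading.** Let $\mathrm{Load}_m$ be $\mathrm{Flip}$ of the zero function. The run from $(0,x\bot)$ enters leaf $x$ in the initial configuration $(0,\bot)$. Hence the run that *starts* at leaf $x$ leaves the program in $(0,x\bot)$. Call that start $i_x$.

**Pushing.** For $f:\{0,1\}^m\to\{0,1\}^{m'}$, let leaf $x$ push the word $f(x)x$, and follow the switch by $m$ letters `p`. The resulting program $\mathrm{Push}(f)$ takes $x\beta$ to $f(x)x\beta$. It preserves the state and has length $\mathcal O((m+m')2^m)$.

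### A.3 Every narrow matrix occurs

*Proof of Theorem 3.1(ii).* Round $N$ up to $2^H$, and consider the windows given by dyadic intervals of positions. Name the classes of a window of size $2^r$ by strings of $r+1$ bits. At the root, use row indices as the names.

If $W'$ is a half of $W$, a row's name in $W$ determines its name in $W'$. Let $f_{W'}$ be this map, extended arbitrarily to unused names.

We define a program $\mathrm{Visit}(W)$. Each selected run enters it in state $0$, with its name for $W$ on top of the stack, and leaves it in the same configuration.

- If $W$ has size $2^r>1$, then for each half $W'$ in order, write $\mathrm{Push}(f_{W'})$, then $\mathrm{Visit}(W')$, then $r$ letters `p`.
- If $W$ has size one and contains a column, let $f$ give that column's value on each class. Write $\mathrm{Flip}(f)$ twice, and mark the boundary between the copies.
- If $W$ has size one and is empty, write nothing.

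Consider the word $\mathrm{Load}_{H+1}\,\mathrm{Visit}(\text{root})$. At the boundary marked for column $j$, the state of run $i_x$ is the matrix entry $(x,j)$. The windows of size $2^r$ contribute $2^{H-r}\cdot\mathcal O((r+1)2^r)$ letters. Summing over $r\le H$ gives $\mathcal O(N\log^2N)$. □

## B STORAGE BOUNDS: DETAILS AND PROOFS

### B.1 Nested class tables

*Proof of Theorem 3.2(i).* Take $N=\mathcal O(n)$ and $p$ from Theorem 3.1, and put $B=\lceil N^{1/k}\rceil$. For $0\le\ell\le k$, partition $\{0,\dots,B^k-1\}$ into aligned intervals of length $B^{k-\ell}$. These give $B^\ell$ windows, each with at most $2B^{k-\ell}$ classes. Number the classes of each window from zero. At level zero, use the start $i$ as its own class number.

Encode triples by
$$\langle\ell,a,j\rangle=(2B^k\ell+a)(n+1)+j.$$
Consider a nonempty window $\{s,\dots,t\}$ at level $\ell\ge1$ and a class $a$ of its parent. Create records with keys $\langle\ell,a,s\rangle$ and $\langle\ell,a,t\rangle$, or a single record if $s=t$. Their payload is the class of the window that contains $a$. At level $k$ the window is one column, and the payload is the chart bit instead.

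No other key lies between these two keys. For $s\le j\le t$, a read at $\langle\ell,a,j\rangle$ therefore returns their common payload. Averaging over tied keys would give the same payload.

The reader sets $a_0=i$ and obtains $a_\ell$ by reading at $\langle\ell,a_{\ell-1},j\rangle$. Then $a_k=C_w[i,j]$. All fields have $\mathcal O(\log n)$ bits, and the number of records is at most
$$\sum_{\ell=1}^k2\cdot B^\ell\cdot2B^{k-\ell+1}=4kB^{k+1}=\mathcal O(n^{1+1/k}).\qquad\square$$

### B.2 The matching lower bound

*Proof of Theorem 3.2(ii).* Suppose that every memory has at most $M$ records. Let $B\ge2$ be a power of two and $h\ge1$ an integer with $10hB^{h+1}\le n$. Put $V=B^h$, and encode each digit in $[B]$ by $\log B$ bits.

*(i) Hard words.* For each nonempty string $v\in[B]^\ell$ with $\ell\le h$, choose a table $f_v:[B]^{h-\ell+1}\to\{0,1\}$. Write $\mathrm{Load}_{h\log B}$, and then traverse the $B$-ary tree of these strings depth first. Write $\mathrm{Flip}(f_v)$ on entering $v$ and again on leaving it.

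The length is at most $4B^h+8hB^{h+1}\le n$. Pad to length $n$ with `e`. For a leaf $y\in[B]^h$, let $j_y$ be the boundary between its two programs. The positions $i_x,j_y$ do not depend on the tables. Contributions of completed subtrees cancel, so
$$C_w[i_x,j_y]=\bigoplus_{\ell=1}^h f_{y_1\cdots y_\ell}(x_1\cdots x_{h-\ell+1}).\tag{3}$$

Form the butterfly whose level-$\ell$ vertices are the $V$ tuples $(y_1\cdots y_\ell;\,x_1\cdots x_{h-\ell})$. An edge drops the last $x$-digit and appends a $y$-digit. Consecutive levels are joined by $V/B$ disjoint copies of $K_{B,B}$. Edges correspond bijectively to table entries, and source–sink paths to pairs $(x,y)$. Equation (3) is the parity of the entries on that path.

*(ii) One set of records answers many paths.* Fix the tables and their memory. A *routing* chooses a perfect matching between each pair of consecutive levels, and so consists of $V$ paths. The number of routings is
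$$(B!)^{hV/B}\ge(B/e)^{hV}.$$

Say that a set $U$ of records *resolves* a path if all reads for its query return members of $U$. The paths of one routing are resolved by at most $kV$ records. The number of record sets of size at most $kV$ is at most
$$\binom{M+kV}{kV}\le\lambda^{kV},\qquad\text{where }\lambda=e(1+M/V).$$
Hence some $U$ with $|U|\le kV$ resolves all paths of at least $(B/e)^{hV}\lambda^{-kV}$ routings.

Let $E_\ell$ count the edges entering level $\ell$ that lie on paths resolved by $U$. The number of perfect matchings among these edges is at most the product of the degrees on one side. By the AM–GM inequality, this is at most $(E_\ell/V)^V$. Comparing the two counts gives
$$\max_\ell E_\ell\ \ge\ \tau:=V(B/e)\lambda^{-k/h}.$$

At a maximizing level, choose one resolved path through each of these edges. Each chosen parity contains a variable that occurs in none of the others. Thus $U$ resolves at least $\tau$ linearly independent parities.

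*(iii) Encoding.* For each choice of tables, fix such a set $U$. Describe each of its records by its key, its payload, and the two endpoints of the interval of integers whose reads return it. There are at most $(2^{4b}+1)^{kV}\le2^{5bkV}$ descriptions.

A description lets us simulate the reader until a read falls outside the listed intervals. It therefore determines both the resolved paths and their answers. All table choices with the same description satisfy the same system of at least $\tau$ independent affine equations over $\mathbb F_2$. They form at most a $2^{-\tau}$ fraction of all choices.

It follows that $\tau\le5bkV$, so $\lambda\ge(B/(5ebk))^{h/k}$. Equivalently,
$$M+V\ \ge\ e^{-1}\,V^{1+1/k}\,(5ebk)^{-h/k}.\tag{4}$$

*(iv) Parameters.* Take $h=\lceil\sqrt{\log n/\log\log n}\,\rceil$, and let $B$ be the largest admissible power of two. Then $B\le n^{1/h}$ and $10h(2B)^{h+1}>n$, so
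$$n\ \ge\ V\ \ge\ \frac{n}{10h\,2^{h+1}\,n^{1/h}}.$$
Both this denominator and $(5ebk)^h$ are $2^{\mathcal O(\sqrt{\log n\log\log n})}$. Substitution in (4) proves the claim. □

## C BOUNDARY READOUTS: DETAILS AND PROOFS

### C.1 Arbitrary matrices with one counter

The automaton for $L_1$ has alphabet $\{0,1,\#\}$ and states $\mathrm{up}_0,\mathrm{up}_1,\mathrm{down}$. It starts in $\mathrm{up}_0$ and accepts in $\mathrm{up}_1$.

- The letter $\#$ sends every state to $\mathrm{down}$.
- In an up state, either bit increments the counter.
- In state $\mathrm{down}$, a bit $c$ decrements a positive counter. If the counter is zero, it changes the state to $\mathrm{up}_c$ instead.

**Lemma C.1 (Matrix embedding).** *If $(R+1)(T+1)\le n$, there are $R$ fixed starts, preceding $T$ fixed ends, on which the length-$n$ charts of $L_1$ realize every $R\times T$ Boolean matrix.*

*Proof.* Use the word $0^{R-1}\#u_1\#u_2\cdots\#u_T$, with $u_t\in\{0,1\}^R$, and pad it on the right. The start $R-1-a$ reaches the first $\#$ with counter $a$, for $0\le a<R$.

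A run that enters a block with counter $a$ records the block's bit at index $a$ in its state, counting from zero. It leaves with counter $R-1-a$. Let $u_t$ be column $t$ of the matrix for odd $t$, and its reversal for even $t$. At the end of block $t$, the run with initial value $a$ accepts exactly when entry $(a,t)$ is one. □

### C.2 Arbitrary decoders

*Proof of Theorem 4.1.* Partition the $N=\mathcal O(n)$ positions into intervals of length $m$. As a start, a boundary stores its class in each of the resulting windows. As an end, it stores its window number and its chart value on each class of that window. The total is
$$\lceil N/m\rceil\lceil\log 2m\rceil+2m+\mathcal O(\log n)$$
bits. Choose $m=\lceil\sqrt{n\log n}\,\rceil$.

For the lower bound, apply Lemma C.1 with $R=T=\lfloor\sqrt n\rfloor-1$. The $2R$ selected states determine $R^2$ arbitrary bits, so the width is at least $R/2$. □

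### C.3 Direct attention masks

*Proof of Theorem 4.2. (i) Construction.* Partition the ends into $d=\lceil N/2^{K-1}\rceil$ windows of size $2^{K-1}$, and name their classes by $K$ bits. In head $r$, coordinate $W$ of key $k_i$ is bit $r$ of the class of $i$ in window $W$. Query $q_j$ is the unit vector of the window containing $j$.

If some competing start has class bit one, the head reports exactly that bit. Otherwise all competing starts have class bit zero, and the Boolean function for $j$ can supply this constant. The $K$ reports thus determine the class, and hence the chart entry.

*(ii) Lower bound.* A sequence of $u$ real polynomials of degree at most two in $v$ variables has at most $\binom{2u+v}{v}\le(2u+1)^v$ zero patterns (Rónyai et al., 2001).

Put $R=2^{K+1}$ and $T=\lfloor n/(R+1)\rfloor-1$. If $T<1$, then $n/2^K=\mathcal O(1)$ and the claim is trivial. Otherwise $T=\Omega(n/2^K)$, and $T\le R$ because $2^K\ge\sqrt n$.

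Let $\theta_j$ be a head's largest score for query $j$. On the submatrix of Lemma C.1, its reports form a zero pattern of the $RT$ polynomials $\theta_j-\langle q_j,k_i\rangle$. These have at most $2R(d+1)$ variables. Each of the $T$ ends also chooses one of $2^{2^K}=2^{R/2}$ Boolean functions. Every matrix must occur, so
$$2^{RT}\le2^{RT/2}\,(2n+1)^{2RK(d+1)}.$$
Thus $d+1\ge T/(4K\log(2n+1))$. Since $K\le\log n$, the claim follows. □

### C.4 Single bilinear scores

*Proof of Theorem 4.3.* Complete the automaton with a rejecting sink, and let $Q$ be its state set. Put $m=\lceil\sqrt n\,\rceil$, and partition the ends into blocks of at most $m$ consecutive positions.

*(i) Large counters.* Call start $i$ *far* in the block beginning at $s$ if $i\le s$ and its counter at time $s$ is at least $m$. Its counter stays positive throughout the block. Its chart entries there depend only on its state at time $s$.

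Define $F[i,j]=2C_w[i,j]-1$ if $i$ is far in the block of $j$, and $F[i,j]=0$ otherwise. Each block has at most $|Q|$ distinct nonzero rows, so
$$\operatorname{rank}F\le|Q|\lceil(n+1)/m\rceil.$$

*(ii) Small counters.* If $i\le j$ is not far, its counter at time $j$ is less than $2m$. For each time and configuration, consider the set of starts whose runs occupy that configuration at that time. Runs that meet stay together, so any two of these sets are nested or disjoint. There is therefore one numbering $\pi$ of the starts under which all these sets are intervals.

At time $j$, the accepting configurations with counter below $2m$ give at most $2m|Q|$ disjoint nonempty intervals $[a,a']$. Put
$$g_j(x)=-\prod_{[a,a']}\left(x-a+\tfrac12\right)\left(x-a'-\tfrac12\right).$$
This polynomial is positive at the integers in those intervals and negative at all other integers. Its degree is at most $4m|Q|$, so the matrix $g_j(\pi(i))$ has rank at most $4m|Q|+1$.

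For sufficiently small $\eta>0$, the score $F[i,j]+\eta\,g_j(\pi(i))$ has the required sign for all $i\le j$. Its rank is $\mathcal O(\sqrt n)$, and a rank factorization supplies the keys and queries.

*(iii) Lower bound.* There are $R\times R$ sign patterns for which every real matrix with that pattern has rank $\Omega(R)$ (Alon et al., 1985). Embed one by Lemma C.1, with $R=\lfloor\sqrt n\rfloor-1$. Given scores of dimension $d$, subtract a sufficiently small positive constant. This makes all signs strict and gives rank at most $d+1$. Hence $d=\Omega(\sqrt n)$. □
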